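# Minimax Component Recovery in Additive Regression with Rough Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrere, Gamboa and Loubes study additive regression with $d$ dependent covariates, marginal densities of smoothness $\gamma$, and density-weighted components of smoothness $\beta$. For $\gamma<\beta$, they bound the total error of all components by $dn^{-2\gamma/(2\gamma+1)}$. We determine how far this bound can be improved for a single component. For every $d\le n^{2\gamma/(2\gamma+1)}$, the minimax risk is, up to a factor $n^{o(1)}$,

$$
n^{-\frac{2\gamma}{2\gamma+1}}+d\Big(\frac dn\Big)^{2\beta}+\Big\{d\Big(\frac d{n^2}\Big)^{2\gamma}\Big\}^{1/\nu},\qquad \nu=1+\frac\gamma\beta+\Big(2\gamma-\frac1{2\beta}\Big)_+ .
$$

The univariate exponent persists over this whole range of dimensions if and only if $\gamma\le1/2\le\beta$ and $\beta\ge2\gamma$. Thus $\beta$, which has no effect on the prediction rate in this regime, matters for component recovery.

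## 1 Introduction

An additive model is usually read one component at a time. With a fixed number of covariates, each component can be estimated as accurately as if the others were known (Stone, 1985; Horowitz et al., 2006). With many covariates, a bound on the total error says much less about any given component. We study this gap in the coupled class of Ferrere, Gamboa and Loubes (2026), hereafter FGL.

We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$
Y=f(\mathbf X)+\xi,\qquad f(\mathbf x)=\sum_{j=1}^df_j(x_j),\qquad \mathbb E f_j(X_j)=0 .
$$

The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X\in[0,1]^d$. The design density $p$ is unknown, and is bounded above and below uniformly in $d$. Its marginals $p_j$ have Hölder smoothness $\gamma$, and the products $p_jf_j$ have Sobolev smoothness $\beta$.

We work in the rough regime $\gamma<\beta$ and write $\varepsilon_n=n^{-2\gamma/(2\gamma+1)}$. FGL show that the minimax prediction risk is of order $d\varepsilon_n$ when this quantity tends to zero. Their Theorem 4.6 gives the same bound for the sum of the component errors. The risk for one component therefore lies between $\varepsilon_n$ and $d\varepsilon_n$.

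**Contributions.** Theorems 3.3 and 3.4 determine the exponent of this risk. Two effects can raise it above the univariate rate.

The first is the dependence between covariates. It costs $d(d/n)^{2\beta}$, even when the marginals are known to be uniform.

The second is specific to the coupled class. The rough part of $f_j$ comes from $p_j$, so the covariates carry information on it at frequencies that least squares cannot fit. We use this information to correct the bias that the other components induce in $f_1$. The correction is noisy, so we apply it only along the leading singular directions of a cross-moment matrix. This gives the third term of the rate. Two different lower bounds, one for $4\beta\gamma\le1$ and one for $4\beta\gamma>1$, show that this term is unavoidable.

The table gives examples, up to factors $n^{o(1)}$. Its last column refers to the largest dimension, at which the bound $d\varepsilon_n$ equals one.

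| $(\beta,\gamma)$ | univariate rate | attainable up to $d=$ | risk at $d=1/\varepsilon_n$ |
|---|---|---|---|
| $(1,\,1/2)$ | $n^{-1/2}$ | whole range | $n^{-1/2}$ |
| $(3/2,\,1)$ | $n^{-2/3}$ | $n^{7/12}$ | $n^{-1/3}$ |
| $(2,\,1)$ | $n^{-2/3}$ | $n^{11/18}$ | $n^{-8/13}$ |
| $(1/4,\,1/8)$ | $n^{-1/5}$ | $n^{4/25}$ | $n^{-1/6}$ |

**Related work.** The closest upper bound is due to Wahl (2014). He estimates one component by undersmoothed least squares followed by a projection, allows the dimension to grow, and uses Hilbert–Schmidt bounds on the dependence. In our setting his approach gives $\varepsilon_n+d(d/n)^{2\gamma}$ up to logarithms. Our rate is polynomially smaller whenever the second term is polynomially larger than the first.

Bias correction with more than $n$ basis functions, and lower bounds that perturb two nuisance functions with the same random signs, go back to Robins et al. (2008, 2009). The cost of a rough design or an unknown covariance for scalar functionals is studied by Kong and Valiant (2018), Aronow and Lopatto (2026), and Lu (2026). Cai and Zhang (2018) show that the left singular space of a wide matrix can be learned when the right one cannot, a fact that our estimator exploits.

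Our lower bounds borrow from FGL the device of perturbing $p_j$ while keeping $p_jf_j$ fixed. We analyze them by comparison with an erasure experiment, following Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure and for the Euclidean norm. The density bounds make the former equivalent to the $L^2(P)$ norm used by FGL. Operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The symbol $\lesssim$ hides constants independent of $n$ and $d$, and $\lessapprox$ also hides a fixed power of $\log n$. "With high probability" means with probability $1-O(n^{-C})$ for any prescribed $C$. Throughout, $n$ is sufficiently large.

### 2.1 Smoothness classes

Let $(\phi_m)_{m\ge0}$ be the trigonometric basis, with $\phi_0=1$. Fix $R,L,\sigma>0$ and $0<\kappa_{\min}<1<\kappa_{\max}$. Let $\Theta(\beta,R)$ be the set of functions $\sum_{m\ge1}\theta_m\phi_m$ with $\sum m^{2\beta}\theta_m^2\le R^2$.

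**Definition 2.1 (Coupled class, FGL).** The class $\mathcal C_{\beta,\gamma}$ consists of the pairs $(p,f)$ such that $\kappa_{\min}\le p\le\kappa_{\max}$ and, for every $j$:

1. $p_j\in C^{\lfloor\gamma\rfloor}$ and $|p_j^{(\lfloor\gamma\rfloor)}(x)-p_j^{(\lfloor\gamma\rfloor)}(x')|\le L|x-x'|^{\gamma-\lfloor\gamma\rfloor}$;
2. $g_j:=p_jf_j\in\Theta(\beta,R)$.

Our results also hold if $p$ is required to be continuous.

**Assumption 2.2 (Rough regime).** We have $0<\gamma<\beta$ and $1\le d\le1/\varepsilon_n$.

### 2.2 Component risk

By symmetry it suffices to consider the first component. Define

$$
\mathfrak M_1(n,d)=\inf_{\widehat f_1}\sup_{(p,f)\in\mathcal C_{\beta,\gamma}}\mathbb E_{p,f}\|\widehat f_1-f_1\|^2 .
$$

With $\nu$ as in the abstract, put

$$
A=d(d/n^2)^{2\gamma},\qquad r_{n,d}=\max\big\{\varepsilon_n,\ d(d/n)^{2\beta},\ A^{1/\nu}\big\}.
$$

Assumption 2.2 implies

$$
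d(d/n)^{2\gamma}\le1,\qquad A\le n^{-2\gamma}=\varepsilon_n^{1+2\gamma},\qquad r_{n,d}<1. \tag{1}
$$

## 3 Rough density regime

### 3.1 Minimax upper bound

Write $r=r_{n,d}$ and $J=\lceil r^{-1/(2\beta)}\rceil$, so that $J/n\lesssim r$. We estimate the first $J$ Fourier coefficients of $g_1$.

Let $\mathcal S_M$ be the space of piecewise polynomials of degree at most $2\lceil\beta\rceil$ on $M$ equal cells of $[0,1]$. Let $\mathcal A_M$ be the space of additive functions with components in $\mathcal S_M$. For $l\ge0$, set

$$
M_l=2^l\Big\lceil\frac n{d\log^2n}\Big\rceil,\qquad K_l=dM_l,\qquad k_l=\frac{dM_l^{-2\gamma}}r,\qquad G_l=k_l^{(1/(2\beta)-1)_+}.
$$

We correct the levels $l=1,\dots,l_*$ at which $k_l\ge1$, with $l_*=0$ if there are none. Note that $l_*\lesssim\log n$ and $k_lr\lessapprox1\lessapprox K_l/n$. Let $D_l$ be the orthogonal projection onto $\mathcal A_{M_l}\ominus\mathcal A_{M_{l-1}}$.

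**Construction of the estimator.** Split the data into subsamples $\mathcal D^1,\dots,\mathcal D^6$ of size $\lfloor n/6\rfloor$, with empirical means $\mathbb P^1,\dots,\mathbb P^6$.

From $\mathcal D^1$, Lemma A.3 gives pilot estimators $\widehat p_j\in[\kappa_{\min},\kappa_{\max}]$ and $\widehat g_j\in\Theta(\beta,R)$. Define

$$
\varphi=\Big(\phi_m-\int\phi_m\widehat p_1\Big)_{1\le m\le J},\qquad \mathbf Th=\int\varphi(x_1)h(\mathbf x)p(\mathbf x)\,d\mathbf x .
$$

Let $\mathbf T_l$ be the restriction of $\mathbf T$ to the functions in $\mathcal A_{M_l}$ that do not depend on $x_1$.

Let $\mathcal L$ map a vector of values at the design points of $\mathcal D^2$ to its least-squares fit in $\mathcal A_{M_0}$, taking the fit of minimal norm if there are several. For an additive function $h$, put

$$
h^-=\int h\,dx_1,\qquad \mathcal Rh=(h-\mathcal Lh)^- .
$$

The main bias of the estimator $\mathbb P^6[\varphi\,(Y-(\mathcal LY)^-)]$ is $\sum_l\mathbf T\mathcal RD_lf$.

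We estimate $D_lf$ from the covariates of $\mathcal D^3$ by linearizing $1/p_j$ at $\widehat p_j$. Let $\widehat g_{jl}$ be the Fourier truncation of $\widehat g_j$ at index $\lceil k_l^{1/(2\beta)}\rceil$. Define $\widehat D_l$ in the range of $D_l$ by requiring

$$
\langle\widehat D_l,h\rangle=\sum_{j=1}^d\Big\{\int\frac{2\widehat g_{jl}h_j}{\widehat p_j}-\mathbb P^3\Big[\frac{\widehat g_{jl}h_j}{\widehat p_j^{\,2}}(X_j)\Big]\Big\} \tag{2}
$$

for every $h=\sum_jh_j$ in that range, written with $\int h_j=0$.

**Lemma 3.1 (Fine-scale estimation).** We have $\widehat D_l=D_lf+B_l+N_l$, where $B_l$ depends only on $\mathcal D^1$ and $\mathbb E\|B_l\|^2\lessapprox r$. Given $\mathcal D^1$, the term $N_l$ is centered, and its covariance has operator norm $\lessapprox G_l/n$.

Correcting one direction of $\mathbb R^J$ at level $l$ costs a variance of about $G_lK_l/n^2$. The next lemma selects the directions to correct.

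**Lemma 3.2 (Choice of directions).** Given $\mathcal D^1$, one can construct from $\mathcal D^4,\mathcal D^5$ orthogonal projections $\Pi_l$ on $\mathbb R^J$ such that, with high probability, for all $1\le l\le l_*$,

$$
k_l\|(I-\Pi_l)\mathbf T_l\|_{\rm op}^2\lessapprox1,\qquad \operatorname{rank}(\Pi_l)\,G_lK_l/n^2\lesssim r .
$$

Set

$$
\widehat{\boldsymbol\theta}=\mathbb P^6\big[\varphi\,(Y-(\mathcal LY)^-)\big]-\sum_{l=1}^{l_*}\Pi_l\,\mathbb P^6\big[\varphi\,\mathcal R\widehat D_l\big].
$$

Let $\widetilde{\boldsymbol\theta}$ be its projection onto the Euclidean ball of radius $R$. Our estimator is $\widehat f_1=\sum_{m\le J}\widetilde\theta_m\phi_m/\widehat p_1$.

**Theorem 3.3.** Under Assumption 2.2, this estimator satisfies $\mathbb E_{p,f}\|\widehat f_1-f_1\|^2\lessapprox r_{n,d}$ uniformly over $\mathcal C_{\beta,\gamma}$.

The proofs are in Appendix B.

### 3.2 Minimax lower bound

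The term $\varepsilon_n$ is already present when $d=1$. For the other terms, we choose $f_1$ to cancel the conditional mean of the remaining components given $X_1$. We hide this cancellation in three ways.

**Uniform marginals.** The dependence passes from $X_1$ through a long chain of blocks of covariates. Each block carries slightly more than $n$ unknown signs. This gives the term $d(d/n)^{2\beta}$.

**Rough marginals, $4\beta\gamma\le1$.** The other components inherit $K=dM$ unknown signs from their marginals, with total energy $dM^{-2\gamma}$. All $J$ cells of $X_1$ are linked to this one hidden direction. The link stays hidden when $JK\asymp n^2$. Balancing $dM^{-2\gamma}$ with $J^{-2\beta}$ gives $A^{1/\nu}$.

**Rough marginals, $4\beta\gamma>1$.** Each cell of $X_1$ is linked to its own hidden direction, and the marginals carry the sum of these $J$ directions. Each direction has energy $r=dM^{-2\gamma}/J$, and the sign of $f_1$ on its cell stays hidden when $JK\asymp n^2r$. Balancing $r$ with $J^{-2\beta}$ again gives $A^{1/\nu}$.

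Appendix C makes these constructions precise and proves the following result.

**Theorem 3.4.** Under Assumption 2.2, for every $\eta>0$ there is an $n_0$, independent of $d$, such that $\mathfrak M_1(n,d)\ge n^{-\eta}r_{n,d}$ for all $n\ge n_0$.

Together, the two theorems give

$$
\boxed{\mathfrak M_1(n,d)=n^{o(1)}\,r_{n,d}.}
$$

**Corollary 3.5.** Let $\gamma<\beta$. Then $\mathfrak M_1(n,d)=n^{o(1)}\varepsilon_n$ uniformly over $d\le1/\varepsilon_n$ if and only if $\gamma\le1/2\le\beta$ and $\beta\ge2\gamma$.

Indeed, $r_{n,d}$ increases with $d$. At $d=1/\varepsilon_n$, its last two terms are $\varepsilon_n^{\beta/\gamma-1}$ and $\varepsilon_n^{(1+2\gamma)/\nu}$. The inequality $\nu\le1+2\gamma$ is equivalent to $\gamma\le1/2\le\beta$.

## 4 Discussion

**Conclusion.** In the rough regime, the bound of FGL can be improved polynomially for each component once $d$ grows polynomially. It cannot in general be divided by $d$. The exponent depends on both smoothness parameters, because the covariates reveal the rough part of the nuisance components.

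**Limitations & future work.** Our bounds differ by a subpolynomial factor, which we do not determine. The estimator uses the parameters of the class, and we do not treat $d>1/\varepsilon_n$. The lower bounds use joint densities that oscillate rapidly, so smoothness of the bivariate marginals could lead to faster rates.

# Appendix

## A Technical lemmas

**Theorem A.1 (Matrix Bernstein; Tropp, 2015, Theorem 6.1.1).** Let $H_i$ be independent centered $d_1\times d_2$ matrices with $\|H_i\|_{\rm op}\le a$. Let $v$ bound the operator norms of $\sum\mathbb EH_iH_i^\top$ and $\sum\mathbb EH_i^\top H_i$. Then

$$
\mathbb P\Big(\Big\|\sum H_i\Big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+at/3}\Big).
$$

**Lemma A.2 (Approximation).** If $g\in\Theta(\beta,2R)$ and $p_j$ is an admissible marginal, then

$$
\operatorname{dist}(g/p_j,\mathcal S_M)\lesssim M^{-\beta}+\|g\|M^{-\gamma}.
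$$

*Proof.* The Fourier truncation of $g$ at $M$ has error $O(M^{-\beta})$. Its derivative of order $\lceil\beta\rceil$ has norm $O(M^{\lceil\beta\rceil-\beta})$. By Poincaré's inequality on each cell, the projection $\bar g$ of $g$ onto piecewise polynomials of degree $\lceil\beta\rceil$ satisfies $\|g-\bar g\|\lesssim M^{-\beta}$.

Since $p_j$ is bounded and has bounded Hölder seminorm, its derivatives up to order $\lfloor\gamma\rfloor$ are bounded. Hence $1/p_j$ has bounded Hölder norm, and its cellwise Taylor polynomial $q$ has uniform error $O(M^{-\gamma})$. Finally, $\bar gq\in\mathcal S_M$, $\|\bar g\|\le\|g\|$, and

$$
g/p_j-\bar gq=(g-\bar g)/p_j+\bar g(1/p_j-q). \qquad\square
$$

**Lemma A.3 (Pilots).** There are estimators $\widehat p_j\in[\kappa_{\min},\kappa_{\max}]$ and $\widehat g_j\in\Theta(\beta,R)$ with

$$
\mathbb E\max_j\|\widehat p_j-p_j\|_\infty^4\lessapprox\varepsilon_n^2,\qquad \sum_j\mathbb E\|\widehat g_j-g_j\|^2\lessapprox d\varepsilon_n .
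$$

*Proof.* Take the projection density estimator on $\mathcal S_M$ with $M\asymp n^{1/(2\gamma+1)}$, and clip it. Before clipping, its bias is uniformly $O(M^{-\gamma})$. Bernstein's inequality for each local coefficient bounds its uniform deviation by $C\sqrt{M\log n/n}$ with high probability. This proves the first claim.

Theorem 4.6 of FGL states that, if $d\log n=o(n^{2\beta/(2\beta+1)})$, there are estimators $\bar f_j$ with

$$
\sum_j\mathbb E\|\bar f_j-f_j\|^2\lesssim dn^{-2\beta/(2\beta+1)}+d\varepsilon_n .
$$

Assumption 2.2 implies its hypothesis. Let $\widehat g_j$ be the projection of $\widehat p_j\bar f_j$ onto the closed convex set $\Theta(\beta,R)$. ∎

## B Proof of Theorem 3.3

### B.1 Least squares

An orthonormal basis $\psi$ of $\mathcal A_{M_l}$ satisfies $\sup_{\mathbf x}\|\psi(\mathbf x)\|^2\lesssim K_l$. Its population Gram matrix has spectrum in $[\kappa_{\min},\kappa_{\max}]$. By Theorem A.1, with high probability the empirical Gram matrix on $\mathcal D^2$ is within $C(\sqrt{K_l\log n/n}+K_l\log n/n)$ of it, for all $0\le l\le l_*$. Call this event $\zeta$.

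At $l=0$ the error tends to zero. Thus, on $\zeta$, the norm $\|\mathcal Lh\|$ is at most a constant times the empirical norm of $h$. It follows that $\mathcal R$ vanishes on $\mathcal A_{M_0}$, and that

$$
\mathbb E\big[\|\mathcal Rh\|^2\mathbf 1_\zeta\big]\lesssim\|h\|^2\quad\text{for each fixed additive }h, \tag{3}
$$

$$
\|\mathcal Rh\|^2\lessapprox(K_l/n)\|h\|^2\quad\text{on }\zeta,\text{ for all }h\in\mathcal A_{M_l}. \tag{4}
$$

Moreover, given a design in $\zeta$, the fitted noise $\mathcal L\xi$ is centered with covariance $\preceq(C/n)I$.

### B.2 Proof of Lemma 3.1

The conditional mean of $\widehat D_l$ is $D_l\sum_j\widehat g_{jl}(2/\widehat p_j-p_j/\widehat p_j^{\,2})$. We have

$$
f_j-\widehat g_{jl}\Big(\frac2{\widehat p_j}-\frac{p_j}{\widehat p_j^{\,2}}\Big)=\frac{g_j-\widehat g_{jl}}{p_j}+\frac{\widehat g_{jl}(\widehat p_j-p_j)^2}{p_j\widehat p_j^{\,2}} .
$$

The projection $D_l$ acts coordinatewise, and its outputs in different coordinates are orthogonal. Also $\|\widehat g_j-\widehat g_{jl}\|^2\le R^2/k_l$. Lemmas A.2 and A.3 therefore give

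$$
\mathbb E\|B_l\|^2\lessapprox dM_l^{-2\beta}+dM_l^{-2\gamma}(\varepsilon_n+1/k_l)+d\varepsilon_n^2\lessapprox r,
$$

where we used (1) and $d\varepsilon_n\le1$.

By Cauchy–Schwarz, $\|\widehat g_{jl}\|_\infty^2\le2R^2\sum_{m\le\lceil k_l^{1/(2\beta)}\rceil}m^{-2\beta}\lessapprox G_l$. For any functions $v_j$, comparison with the uniform design gives

$$
\operatorname{Var}_P\Big(\sum_jv_j(X_j)\Big)\le\kappa_{\max}\sum_j\|v_j\|^2 .
$$

Hence (2) has conditional variance $\lessapprox G_l\|h\|^2/n$. ∎

### B.3 Proof of Lemma 3.2

**A dichotomy.** We first show that every level satisfies one of the following:

$$
\text{(a)}\quad \frac{JG_lK_l}{n^2}\lesssim r;\qquad\qquad\text{(b)}\quad \frac{k_lG_lK_l}{n^2}\le r\quad\text{and}\quad\frac{k_l^2JK_l}{n^2}\lesssim1 .
$$

Put $x=1/(2\beta)$, $y=1/(2\gamma)>x$ and $z=(x-1)_+$. Write $k_l=r^{-v}$ with $v\ge0$. Then $K_l/n^2=(A/r)^yk_l^{-y}\le r^X$, where

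$$
X=yv+\max\{1,\ x,\ 1+x-xy,\ 1+2x-y\}.
$$

The first entry comes from (1). The next two come from $A\le r^\nu$, since $y(\nu-1)=x+(1-xy)_+$. For the last, use $d/n\le(r/d)^x$, $d\le1/\varepsilon_n$ and $1/n=\varepsilon_n^{1+y}$ to obtain

$$
(A/r)^y=\frac d{n^2}\Big(\frac dr\Big)^y\le\frac1n\Big(\frac dr\Big)^{y-x}\le\varepsilon_n^{1+x}r^{x-y}\le r^{1+2x-y}.
$$

If $X\ge1+x+zv$, then (a) holds. Suppose that $X<1+x+zv$. To obtain (b), we check two inequalities.

- *$X\ge1+(1+z)v$.* If $y\ge1$, then $y\ge1+z$ and the first entry suffices. If $y<1$, then $z=0$, and the third entry forces $v<x$. That entry then gives $X\ge1+v+(1-y)(x-v)\ge1+v$.
- *$X\ge x+2v$.* If $y\ge2$, the second entry suffices. If $y<2$, averaging the first and last entries gives $X\ge1+x+y(v-1/2)$, so it suffices to show $v\le1/2$. When $z=0$, this follows from the same bound. When $z>0$, we have $y-x<1$, and the last entry forces $v<(y-x)/(1+y-x)<1/2$.

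In case (a), take $\Pi_l=I$. We now treat case (b), writing $K=K_l$. Note that $JK\lesssim n^2$.

**The cross-moment matrix.** Let $\psi$ be an orthonormal basis of the domain of $\mathbf T_l$, and identify $\mathbf T_l$ with $\mathbb E[\varphi\psi^\top]$. The products $\phi_m\psi_i$, $m\ge0$, are orthonormal, and $\sum_m(\int\phi_m\widehat p_1)^2\lesssim1$. Bessel's inequality and $p\le\kappa_{\max}$ give

$$
\|\mathbf T_l\|_F\lesssim1,\qquad \mathbb E\big[(u^\top\varphi)^2h^2\big]\lesssim\|u\|^2\|h\|^2\quad\text{if }h\text{ does not depend on }x_1. \tag{5}
$$

Also $\|\varphi\|^2\lesssim J$ and $\|\psi\|^2\lesssim K$ pointwise. Let $\mathbf T'=\mathbb P^4[\varphi\psi^\top]$ and $\mathbf T''=\mathbb P^5[\varphi\psi^\top]$. We claim that, with high probability,

$$
\|\mathbf T'\mathbf T''^\top-\mathbf T_l\mathbf T_l^\top\|_{\rm op}\lessapprox\sqrt{JK}/n . \tag{6}
$$

Let $H$ be a fixed matrix of the same shape as $\mathbf T_l$, with polynomially bounded norm. Suppose that $\|H\psi(\mathbf X)\|\le a$ with high probability, where $a\ge1$. By (5), both variance matrices of $\varphi(H\psi)^\top$ have norm $\lesssim J\|H\|_{\rm op}^2$. Truncate at $\|H\psi\|\le a$, which changes the mean by an arbitrarily small power of $n$. Theorem A.1 gives, with high probability,

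$$
\|(\mathbf T'-\mathbf T_l)H^\top\|_{\rm op}\lessapprox\|H\|_{\rm op}\sqrt{J/n}+a\sqrt J/n . \tag{7}
$$

The same holds for $\mathbf T''$. Taking $H=\mathbf T_l$ and $a\asymp\sqrt K$ bounds $\mathbf T_l(\mathbf T''-\mathbf T_l)^\top$ as required.

Theorem A.1 also gives, with high probability, $\|\mathbf T''\|_{\rm op}\lessapprox\sqrt{K/n}$ and, for each fixed $\mathbf x$,

$$
\|(\mathbf T''-\mathbf T_l)\psi(\mathbf x)\|\lessapprox\sqrt{JK/n}+\sqrt JK/n\lessapprox\sqrt JK/n .
$$

By Fubini's theorem and Markov's inequality, for $\mathcal D^5$ in an event of high probability we may apply (7) with $H=\mathbf T''$ and $a\lessapprox\sqrt K+\sqrt JK/n$. The resulting bound is $\sqrt{JK}/n+JK/n^2\lesssim\sqrt{JK}/n$. This proves (6).

**The projection.** By (b), the error in (6) is at most $t=(\log n)^C/k_l$ for a suitable $C$. Let $\Pi_l$ project onto the left singular vectors of $\mathbf T'\mathbf T''^\top$ with singular value above $2t$. Weyl's inequality and (5) give

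$$
\operatorname{rank}\Pi_l\le\|\mathbf T_l\|_F^2/t\lesssim k_l .
$$

Furthermore, $\|(I-\Pi_l)\mathbf T_l\|_{\rm op}^2\le\|(I-\Pi_l)\mathbf T_l\mathbf T_l^\top\|_{\rm op}\le3t$. Both claims follow. ∎

### B.4 Combining the bounds

The loss of $\widehat f_1$ is bounded, so we may restrict all expectations to $\zeta$ and the event of Lemma 3.2. Let $\boldsymbol\theta=(\langle g_1,\phi_m\rangle)_{m\le J}$. By Lemma A.2,

$$
f=f^{\rm low}+\sum_{l\le l_*}D_lf+f^{\rm tail},\qquad f^{\rm low}\in\mathcal A_{M_0},\quad\|D_lf\|^2\lesssim k_lr,\quad\|f^{\rm tail}\|^2\lesssim r .
$$

Given the first five subsamples, the mean of $\widehat{\boldsymbol\theta}-\boldsymbol\theta$ is

$$
\{\mathbf T(f-f^-)-\boldsymbol\theta\}-\mathbf T(\mathcal L\xi)^-+\mathbf T\mathcal Rf^{\rm tail}+\sum_l\big\{(I-\Pi_l)\mathbf T\mathcal RD_lf-\Pi_l\mathbf T\mathcal RB_l-\Pi_l\mathbf T\mathcal RN_l\big\}.
$$

The operator $\mathbf T$ is bounded, and each term has mean square $\lessapprox r$:

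- Since $f-f^-=f_1-\int f_1$, the first term has entries $(\int f_1)\langle\widehat p_1-p_1,\phi_m\rangle$. Lemma A.3 applies.
- The fitted noise contributes $O(J/n)$, by Section B.1.
- The terms in $f^{\rm tail}$ and $B_l$ are controlled by (3).
- The function $\mathcal RD_lf$ lies in the domain of $\mathbf T_l$, so (3) and Lemma 3.2 apply.
- By (4) and Lemma 3.1, the term in $N_l$ contributes $\lessapprox\operatorname{rank}(\Pi_l)(K_l/n)(G_l/n)\lesssim r$.

It remains to bound the variance from $\mathcal D^6$. We have

$$
f-(\mathcal LY)^-=(f-f^-)+\mathcal R(f-f^{\rm low})-(\mathcal L\xi)^-,
$$

whose mean squared norm is $\lessapprox1$. The first empirical mean in $\widehat{\boldsymbol\theta}$ thus contributes $\lessapprox J/n$. By (5), the $l$th correction contributes at most $C\operatorname{rank}(\Pi_l)\|\mathcal R\widehat D_l\|^2/n$. By (3) and Lemma 3.1,

$$
\mathbb E\|\mathcal R\widehat D_l\|^2\lessapprox k_lr+G_lK_l/n\lessapprox G_lK_l/n,
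$$

so this contribution is $\lessapprox r$ as well.

There are $O(\log n)$ terms, so $\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\lessapprox r$. The theorem follows from

$$
\|\widehat f_1-f_1\|^2\lesssim\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2+J^{-2\beta}+\|\widehat p_1-p_1\|_\infty^2 . \qquad\square
$$

## C Proof of Theorem 3.4

### C.1 Notation and reduction to testing

For $d=1$, Theorem 4.9 of FGL gives $\mathfrak M_1\gtrsim\varepsilon_n$. Adding independent uniform covariates with zero components extends this to every $d$.

It therefore suffices to treat each of the other two terms when it exceeds $\varepsilon_n$. Since $\beta>\gamma$ and $\nu<2+2\gamma$, this forces $d\ge n^c$ for a fixed $c>0$. We fix $\eta>0$ and prove each bound up to a factor $n^{-C\eta}$, with $C$ independent of $\eta$. Other constants may depend on $\eta$.

**Bumps.** As in FGL, fix $g\in\Theta(\beta,R)$ equal to a constant $g_0>0$ on $[1/4,1/2]$. Fix $w\in C_c^\infty(0,1)$ with $w(1-x)=-w(x)$ and $\int w^2=4$. Divide $[1/4,1/2]$ into $M$ equal cells, and let $w_{M,i}$ be $w$ rescaled to the $i$th cell. Then $\int w_{M,i}^2=1/M$.

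A combination of these bumps with coefficients in $[-1,1]$ has $k$th derivative $O(M^k)$. By interpolation, its Hölder constant is $O(M^\gamma)$ and its Sobolev norm is $O(M^\beta)$.

**Testing.** Our priors are generated by independent uniform signs. They have $p_1=1$ and

$$
f_1=\theta\sum_{k=1}^Js_kw_{J,k}.
$$

Call $s_k$ *hidden* if every estimator of it errs with probability at least $1/2-o(1)$. Given any $\widehat f_1$, let $\widehat s_k$ be the sign of $\theta\langle\widehat f_1,w_{J,k}\rangle$. Bessel's inequality gives $\|\widehat f_1-f_1\|^2\ge(\theta^2/J)\,\#\{k:\widehat s_k\ne s_k\}$. If the prior gives mass $1-o(1)$ to $\mathcal C_{\beta,\gamma}$ and all $s_k$ are hidden, uniformly in $k$, then

$$
\mathfrak M_1(n,d)\ge\theta^2/4 . \tag{8}
$$

To show that $s_k$ is hidden, we put $\omega_0=s_k$. We keep $\omega_0$ and a set of signs $(\omega_v)_{v\in\mathcal V}$ unknown, and reveal all other signs. Subtract a known function $\bar f$ from the response and write $F=f-\bar f$. One observation then has density

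$$
\ell_\omega(\mathbf x,y)=p(\mathbf x)\exp\{(yF(\mathbf x)-F(\mathbf x)^2/2)/\sigma^2\} \tag{9}
$$

with respect to $\mu=\text{Lebesgue}\otimes\mathcal N(0,\sigma^2)$.

**Moment bounds.** Write $H=O_*(a)$ if $\mathbb E[|H|^i\mid x_1]=O(a^i)$ for every fixed $i$, uniformly in $x_1$. The expectation is over $\mu$ and all the signs. These bounds multiply, by Hölder's inequality. We use two facts, in which $a\to0$, $b\to\infty$, and $D\ge0$ is fixed.

- **(E1)** If $F/a$ has bounded sub-Gaussian norm, the exponential in (9) is within $O_*(a^{D+1})$ of its Taylor polynomial of degree $D$ in $F$. Indeed, the remainder is at most $C|F|^{D+1}(1+|y|+|F|)^{D+1}e^{|yF|/\sigma^2}$.
- **(E2)** If $\epsilon_1,\dots,\epsilon_b$ are independent and centered, with sub-Gaussian norms $O(a/\sqrt b)$, then $\prod(1+\epsilon_j)$ is within $O_*(a^{D+1})$ of its expansion to degree $D$. This follows from Cauchy's estimate on the circle $|z|=1/a$, using $|\prod(1+z\epsilon_j)|\le\exp(|z||\sum\epsilon_j|+|z|^2\sum\epsilon_j^2/2)$.

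### C.2 Two general lemmas

**Lemma C.1 (Enforcing the density bounds).** Let $p^\circ$ be continuous with integral one. Suppose that, for some $c>0$ and every fixed $i$,

$$
\sup_{j,x_j}\int|p^\circ-1|^i\,d\mathbf x_{-j}=O(n^{-ci}).
$$

Then there is a continuous density $p\in[\kappa_{\min},\kappa_{\max}]$ with the same univariate marginals, such that $p-p^\circ=O_*(n^{-C})$ for every $C$.

*Proof.* Let $2\epsilon=\min(1-\kappa_{\min},\kappa_{\max}-1)$. Let $e$ be $p^\circ$ minus its clipping to $[1-\epsilon,1+\epsilon]$. For all $i\ge1$ we have $|e|\le\epsilon^{1-i}|p^\circ-1|^i$. Thus $e=O_*(n^{-C})$, and its marginals $e_j$ are uniformly $O(n^{-C})$, for every $C$. Take

$$
p=p^\circ-e+\sum_je_j-(d-1)\int e. \qquad\square
$$

For $S\subset\{0\}\cup\mathcal V$, write $\omega^S=\prod_{v\in S}\omega_v$.

**Lemma C.2 (Erasure comparison).** Suppose that $\ell_\omega=1+O_*(n^{-c})$ for some $c>0$, and that

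$$
\mathbb E\Big\|\ell_\omega-W\sum_S\omega^S\Lambda_S\Big\|_{L^2(\mu)}^2=o(1/n).
$$

Here $|W|\le2$, and neither $W$ nor $\Lambda_S$ depends on $\omega$. Assume that the $\Lambda_S$, $S\neq\emptyset$, are orthogonal, and that the weights $\pi_S=64\|\Lambda_S\|_{L^2(\mu)}^2$ of these sets are deterministic, with sum at most one.

Draw independent sets $S_1,\dots,S_n$, each equal to $S\ne\emptyset$ with probability $\pi_S$ and empty otherwise. Call a subfamily a *certificate* if its symmetric difference is $\{0\}$. If a certificate exists with probability $o(1)$, then $\omega_0$ is hidden.

*Proof.* Clip $\ell_\omega$ to $[1/2,2]$ and normalize, obtaining a density $\tilde\ell_\omega\ge1/4$. As in Lemma C.1, $\mathbb E\|\tilde\ell_\omega-\ell_\omega\|_{L^2(\mu)}^2=O(n^{-C})$ for every $C$. The law of the sample changes by $o(1)$ in total variation.

Replace the observations $O_i$ drawn from $\tilde\ell_\omega$, one at a time, by $E_i=(S_i,\omega^{S_i})$. At step $i$, let $T$ collect the other current observations and the revealed signs. The operator $\Delta=\mathbb E[\,\cdot\mid\omega_0,T]-\mathbb E[\,\cdot\mid T]$ is an $L^2$ contraction. Bounding the Kullback–Leibler divergence by $\chi^2$ gives

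$$
I(\omega_0;O_i\mid T)\le4\,\mathbb E\|\Delta\tilde\ell_\omega\|_{L^2(\mu)}^2\le\tfrac12\sum_S\pi_S\,\mathbb E(\Delta\omega^S)^2+o(1/n).
$$

By Pinsker's inequality, $\frac12\mathbb E(\Delta\omega^S)^2\le I(\omega_0;\omega^S\mid T)$. The right side is therefore at most $I(\omega_0;E_i\mid T)+o(1/n)$.

By the chain rule, the information on $\omega_0$ in the sample is at most $I(\omega_0;E_1,\dots,E_n)+o(1)$. When there is no certificate, $\omega_0$ is independent of the parities $\omega^{S_i}$. The information is thus $o(1)$, and Pinsker's inequality concludes the proof. ∎

In our applications, $\mathcal V$ is a union of sets $\mathcal V_l=\mathcal B_l\times\{1,\dots,M\}$, where the $\mathcal B_l$ are disjoint blocks of $b$ coordinates. Put $K=bM$. The weights will be supported on sets of bounded size with at most one cell per coordinate. They will be invariant under permutations of the coordinates of a block and of the cells of a coordinate.

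Let $\pi_{\rm all}=\sum_{S\ne\emptyset}\pi_S$ and $\pi_{\rm root}=\sum_{S\ni0}\pi_S$. Averaging over these permutations gives, for distinct $v,v'\in\mathcal V$,

$$
\mathbb P(v\in S_1)\lesssim\pi_{\rm all}/K,\qquad \mathbb P(v,v'\in S_1)\lesssim K^{-2}. \tag{10}
$$

If $\pi_{\{0\}}=0$, a certificate requires a set containing $0$ that meets another set within $\mathcal V$. In that case,

$$
\mathbb P(\text{a certificate exists})\lesssim n^2\pi_{\rm root}\pi_{\rm all}/K . \tag{11}
$$

### C.3 Construction of chains

This family serves for the next two subsections. Fix an integer $m$ and let $\rho$ be a fixed negative power of $n$. Choose a fixed integer $D$ with $\rho^D\le1/n$. Take disjoint blocks $\mathcal B_1,\dots,\mathcal B_m\subset\{2,\dots,d\}$ of size $b=\lfloor(d-1)/m\rfloor$. Unused coordinates are uniform and have zero components.

Let $0\le\tau\le\rho/\sqrt b$ and $|\delta|\lesssim\rho$. Assume that $\tau=0$ or $m=1$. Define

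$$
u_j=\sum_{i=1}^M\omega_{ji}w_{M,i}(x_j),\qquad q_j=1+\tau u_j,\qquad Z_l=\frac1{\sqrt b}\sum_{j\in\mathcal B_l}\frac{u_j}{q_j},\qquad V_l=\frac1b\sum_{j\in\mathcal B_l}u_j^2 .
$$

**A link that forgets its sign.** Consider one block and drop the index $l$. Let $\mathbb E_a$ denote expectation under $\prod q_j$, conditionally on the amplitudes $(|u_j|)_j$. Under $\mathbb E_a$, the variable $Z$ has mean zero and variance $V+o(1)$. Its higher cumulants tend to zero, uniformly in the amplitudes. For $V\ge1/4$, its moment matrix up to degree $D$ therefore has a bounded inverse.

Differentiation $\partial$ is nilpotent on polynomials of degree at most $D$, so $\tanh(t\partial)$ is well defined there. For $V\ge1/4$, let $h_t$ be the unique polynomial of degree at most $D$ such that

$$
\mathbb E_a[h_t(Z)Q(Z)]=\mathbb E_a[(\tanh(t\partial)Q)(Z)]\qquad\text{whenever }\deg Q\le D .
$$

Multiply $h_t$ by a continuous cutoff in $V$, equal to zero for $V\le1/4$ and to one for $V\ge1/2$.

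Then $h_t(z)$ is a polynomial in $(t,z)$ whose coefficients are bounded continuous functions of the amplitudes. It is odd in $t$, and $\mathbb E_ah_t(Z)=0$. If $\tau=0$, then $Z$ is symmetric and $h_{-t}(-z)=h_t(z)$. Since $(1+\tanh x)e^{-x}=\operatorname{sech}x$, for $V\ge1/2$ and $\deg Q\le D$ we have

$$
\mathbb E_a[(1+h_t(Z))Q(Z-t)]=\mathbb E_a[(\operatorname{sech}(t\partial)Q)(Z)], \tag{12}
$$

and the right side is even in $t$.

**The alternatives.** Set

$$
e_0=\sum_{k\le J}s_kw_{J,k}(x_1),\qquad t_l=\rho e_{l-1},\qquad e_l=Z_l-t_l,
$$

$$
p^\circ=\prod_jq_j\prod_{l=1}^m\big(1+h_{t_l}(Z_l)\big),\qquad F=\delta e_m .
$$

The function $F$ is additive, and its first component has amplitude $\theta=\delta(-\rho)^m$.

Each block factor integrates to one given the earlier blocks. The joint marginal of $x_1$ and the blocks before $l$ is invariant under reflection of all their cells about their midpoints. This reflection reverses $t_l$. Since $h_t$ is odd in $t$, block $l$ has marginal $\prod_{j\in\mathcal B_l}q_j$. The marginal of $x_1$ is uniform.

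Under Lebesgue measure, the $Z_l$ have bounded sub-Gaussian norms, even with one coordinate fixed. Together with (E2), this shows that Lemma C.1 applies. Let $p$ be the resulting density. Then $\ell_\omega=1+O_*(\rho)$.

**Fourier support.** Fix $k$ and put $\omega_0=s_k$. Let $\ell_\omega^\circ=\sum_S\omega^S\Lambda_S$ be (9) with $p^\circ$ in place of $p$. Reversing a sign has the same effect as reflecting its cell, and reflections preserve $\mu$. The $\Lambda_S$ are thus orthogonal, and their norms do not depend on the revealed signs. They have the permutation symmetries required for (10), and vanish if $S$ contains two cells of one coordinate.

Put $\mathcal V_{<l}=\{0\}\cup\mathcal V_1\cup\dots\cup\mathcal V_{l-1}$. Call $S$ *good* if $|S|\le2(m+1)D$ and, for every $1\le l\le m$,

$$
|S\cap\mathcal V_{<l}|\text{ odd}\quad\Longrightarrow\quad S\cap\mathcal V_l\ne\emptyset . \tag{13}
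$$

**Lemma C.3.** The sum of $\|\Lambda_S\|_{L^2(\mu)}^2$ over the sets that are not good is $o(1/n)$.

*Proof.* Expand $\prod q_j$ and the exponential to degree $D$. By (E1) and (E2), the error is $O_*(\rho^{D+1})$. Each $Z_l$ has degree at most one in the signs, so the result has degree at most $2(m+1)D$. This handles the large sets.

Now fix $l$, and expand only the exponential. The variables $t_{l+1},\dots,t_m$ and $F$ are affine in $e_l$ with slopes $O(\rho)$. The factors following block $l$ thus form a polynomial in $e_l$ of bounded degree, whose $i$th coefficient is $O_*(\rho^i)$. Discarding degrees above $D$ costs $O_*(\rho^{D+1})$. What remains is $Q(Z_l-t_l)$, where $\deg Q\le D$ and the coefficients of $Q$ depend only on $y$ and the later blocks.

Average over the signs in $\mathcal V_l$. This retains exactly the sets disjoint from $\mathcal V_l$. By (12), on $\{V_l\ge1/2\}$ the result is unchanged when all signs in $\mathcal V_{<l}$ are reversed. By Hoeffding's inequality, the complement has probability at most $e^{-cb}$. The sets violating (13) therefore have total squared norm $O(\rho^{2D+2})=o(1/n)$. ∎

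We may thus apply Lemma C.2 with $W=1$, retaining only the good sets. We have $\pi_{\rm all}\lesssim\rho^2$ and $\pi_{\{0\}}=0$. If $0\in S$, then $\Lambda_S$ vanishes outside the $k$th cell of $x_1$, so $\pi_{\rm root}\lesssim\rho^2/J$.

### C.4 The term $d(d/n)^{2\beta}$

Take $\tau=0$, $J=1$, $f=F$, and

$$
m=\lceil2/\eta\rceil,\qquad\rho=n^{-\eta/m},\qquad M=\lceil n^{1+\eta}/b\rceil,\qquad\delta=\rho\sqrt b\,M^{-\beta}\le\rho .
$$

The marginals are uniform and every component has Sobolev norm $O(\rho)$. The pairs are therefore admissible.

Form the bipartite graph joining $i\le n$ to the elements of $S_i\cap\mathcal V$. A minimal certificate spans a connected subgraph in which every vertex from $\mathcal V$ has degree at least two. For each $l$, some set of the certificate has odd intersection with $\mathcal V_{<l}$. By (13), the subgraph meets every $\mathcal V_l$. If it is a tree, counting edges shows that it contains at least $m+1$ of the sets $S_i$.

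A certificate thus requires either a cycle or $m+1$ connected sets. By (10), the expected number of cycles is at most

$$
\sum_{i\ge2}n^i(mK)^i(C/K^2)^i=o(1).
$$

Given one set, an independent set meets it within $\mathcal V$ with probability $O(1/K)$. Summing over spanning trees, the expected number of connected families of $m+1$ sets is $O(n^{m+1}K^{-m})=O(n^{1-m\eta})=o(1)$.

Lemma C.2 and (8) now give

$$
\mathfrak M_1\gtrsim\delta^2\rho^{2m}\gtrsim n^{-(4+2\beta)\eta}\,d(d/n)^{2\beta}.
$$

### C.5 The term $A^{1/\nu}$ when $4\beta\gamma\le1$

Write $r=A^{1/\nu}$, where now $\nu=1+\gamma/\beta$. Take $m=1$, $\rho=n^{-\eta}$, and

$$
J=\lceil r^{-1/(2\beta)}\rceil,\qquad M=\lceil(d/r)^{1/(2\gamma)}\rceil,\qquad\tau=\rho M^{-\gamma},\qquad\delta=-g_0\tau\sqrt b .
$$

Then $\delta^2\asymp\rho^2r$, and $JK/n^2\asymp r^{-1/(2\beta)}(A/r)^{1/(2\gamma)}=1$.

Let $\bar f=\sum_{j\ge2}g(x_j)$ and $f=\bar f+F$. For $j\ge2$ we have $p_j=q_j$ and

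$$
f_j=g-g_0\tau u_j/q_j=g/q_j .
$$

Hence $p_jf_j=g$. The Hölder constant of $q_j$ is $O(\rho)$, and the Sobolev norm of $f_1$ is $O(|\delta|\rho J^\beta)=O(\rho^2)$. The pairs are admissible.

The bound (11) is $O(n^2\rho^4/(JK))=o(1)$. Lemma C.2 and (8) give $\mathfrak M_1\gtrsim\delta^2\rho^2\asymp n^{-4\eta}r$.

### C.6 The term $A^{1/\nu}$ when $4\beta\gamma>1$

Write $r=A^{1/\nu}>\varepsilon_n$, where now $\nu=1+2\gamma+(2\gamma-1)/(2\beta)$. By (1), $\nu>1+2\gamma$, so $\beta>\gamma>1/2$. It follows that $\nu\le4\gamma$ and $r\le n^{-1/2}$.

**Parameters.** Take one block of size $b=d-1$, let $\rho=n^{-\eta}$, and set

$$
J=\lceil r^{-1/(2\beta)}\rceil,\qquad M=\Big\lceil\Big(\frac d{Jr}\Big)^{1/(2\gamma)}\Big\rceil,\qquad\tau=\rho M^{-\gamma},\qquad\alpha=\tau\sqrt{b/J}.
$$

We have $Jr\lesssim1$, $J\lesssim\sqrt n$ and $\alpha^2\asymp\rho^2r$. The value of $\nu$ gives $K\asymp n^2r/J$, and hence $M^{1+2\gamma}\asymp(n/J)^2$. Since $\gamma>1/2$, this implies $M^{2\gamma}\gtrsim n/J$. Consequently,

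$$
\tau^2\lesssim\rho^2J/n,\qquad \tau\sqrt J+\tau\sqrt b\lesssim\rho,\qquad \alpha^2+\alpha\tau+\alpha/\sqrt b\lesssim\rho/\sqrt n . \tag{14}
$$

**The alternatives.** For $k\le J$, let $u_j^k$ be a copy of $u_j$ built from its own independent signs. For $j\ge2$, define

$$
q_j=1+\frac\tau{\sqrt J}\sum_ks_ku_j^k,\qquad f_j=\frac g{q_j},
$$

and put

$$
Z^k=\frac1{\sqrt b}\sum_{j\ge2}\frac{u_j^k}{q_j},\qquad p^\circ=\prod_{j\ge2}q_j\Big(1+\rho\sum_kw_{J,k}(x_1)Z^k\Big),\qquad\theta=g_0\alpha\rho .
$$

By (14), $q_j=1+O(\rho)$ for all signs. Each $Z^k$ is centered under $\prod q_j$, so the marginals of $p^\circ$ are $1,q_2,\dots,q_d$.

By Hoeffding's inequality, all bump coefficients of all $q_j$ are at most $\tau\log n$ in absolute value, outside an event whose probability is smaller than every power of $n$. When this bound holds, the Hölder constants are $o(1)$, and Lemma C.1 applies by (E2). It supplies $p$. The pair $(p,f)$ is then admissible, since $\theta J^\beta\lesssim\rho^2$. On the exceptional event, set $p=1$.

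**Expansion of the likelihood.** Fix $k$. Reveal all signs except $s=s_k$ and those of $u_j:=u_j^k$. Obtain $\bar q_j$, $\bar p$ and $\bar f$ from $q_j$, $p^\circ$ and $f$ by deleting every term with index $k$. These functions are known, and $q_j=\bar q_j+\alpha su_j/\sqrt b$. Put

$$
Z=\frac1{\sqrt b}\sum_ju_j,\qquad V=\frac1b\sum_ju_j^2,\qquad t=\rho w_{J,k}(x_1),\qquad\tilde y=g_0y/\sigma^2 .
$$

Given $\mathbf x$ and the revealed signs, the $u_j$ are independent and symmetric. Also $\bar q_j=1+O_*(\tau)$ and $V=1+O_*(b^{-1/2})$. We use the identity

$$
\frac1{q_j}-\frac1{\bar q_j}=-\frac{\alpha su_j}{\sqrt b\,\bar q_j^{\,2}}+O(\alpha^2/b).
$$

Together with Khintchine's inequality and (E2), it gives

$$
\begin{aligned}
\prod_j(q_j/\bar q_j)&=1+\alpha sZ+O_*(\alpha\tau+\alpha^2),\\
f-\bar f&=-g_0\alpha s(Z-t)+O_*(\alpha\tau+\alpha^2),\\
Z^k&=Z-\alpha s+O_*(\tau).
\end{aligned}
$$

The same argument shows that, for $k'\ne k$, replacing $q_j$ by $\bar q_j$ changes $Z^{k'}$ by $O_*(\alpha/\sqrt b)$. Moreover, $f-\bar f$ has sub-Gaussian norm $O(\alpha)$. By (E1) and (14),

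$$
\ell_\omega=\bar p\,(1+\alpha sZ)\big(1+t(Z-\alpha s)\big)\big(1-\alpha s\tilde y(Z-t)\big)+O_*(\rho/\sqrt n)+t\,O_*(\tau).
$$

Since $t$ is supported on one cell, the last error has mean square $O(\tau^2/J)=o(1/n)$.

Expand the product, discard the terms of order $\alpha^2$, and use $\alpha(V-1)=O_*(\rho/\sqrt n)$. Up to a mean squared error $o(1/n)$, we obtain

$$
\ell_\omega=\bar p\,\Big[1+tZ+\alpha s\Big\{\big(1-\tilde y(1-t^2)\big)Z+t(1-\tilde y)(Z^2-V)\Big\}\Big]. \tag{15}
$$

**Application of the erasure comparison.** Both $\ell_\omega$ and $\bar p$ equal $1+O_*(\rho)$. We may therefore replace $\bar p$ in (15) by its clipping $W$ to $[0,2]$.

The variable $Z$ is homogeneous of degree one in the unknown signs, and $Z^2-V$ is homogeneous of degree two. The nonempty sets in the bracket thus have the forms $\{v\}$, $\{0,v\}$ and $\{0,v,v'\}$. Their coefficients are orthogonal. For the pair $\{v\}$ and $\{0,v\}$, this follows by reflecting the cell of $x_1$. For every other pair, it follows by reflecting a cell in $\mathcal V$.

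The weights have the symmetries required for (10), and satisfy

$$
\pi_{\{0\}}=0,\qquad\pi_{\rm root}\lesssim\alpha^2\asymp\rho^2r,\qquad\pi_{\rm all}\lesssim\rho^2/J+\alpha^2\lesssim\rho^2/J .
$$

The bound (11) is $O(n^2\rho^4r/(JK))=O(\rho^4)$. Every $s_k$ is hidden, and (8) gives $\mathfrak M_1\gtrsim\alpha^2\rho^2\asymp n^{-4\eta}r$.

Since $\eta>0$ was arbitrary, Sections C.1 and C.4–C.6 prove Theorem 3.4. ∎
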